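# Hyper-parameter Optimization below $\epsilon^{-3}$ Evaluations: Twelve Is the Critical Dimension for Stochastic Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of hyper-parameter optimization is dominated by the number of models that must be trained. When hyper-gradients are unavailable, stochastic relaxation provides a smooth objective in a parameter of dimension $d$. Shen et al. showed that cubic regularization reaches an $\epsilon$-second-order stationary point of this objective with $\tilde O(\epsilon^{-3.5})$ inexact lower-level solves. Variance reduction lowers the count to $\tilde O(\epsilon^{-3})$. In this paper, we determine, for bounded validation metrics, exactly in which fixed dimensions the exponent $3$ can be beaten. We propose a multi-scale search that attains a strictly smaller exponent for every $d\le 11$, including the optimal exponent $2$ for $d\le4$ and the exponent $2.5$ for $d=5$. Conversely, we prove that no algorithm attains an exponent below $3$ when $d\ge12$.

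## 1 Introduction

Many validation metrics, such as accuracy, AUC and MRR, are not differentiable, and many hyper-parameters are discrete. Stochastic relaxation handles both difficulties by drawing the hyper-parameter from a distribution $p_\theta$ and minimizing the expected metric over $\theta\in\mathbb R^d$. Each draw requires a training run, so the number of draws is the main cost.

Shen et al. [1, Theorem 3.7] proved that $\tilde O(\epsilon^{-3.5})$ inexact training runs suffice to find an $\epsilon$-second-order stationary point. To our knowledge, the best subsequent rate for such objectives is $\tilde O(\epsilon^{-3})$ [5; 6]. Matching lower bounds in related oracle models [4; 7] let the dimension grow with $1/\epsilon$. However, the dimension of a tuning problem is fixed by its search space, so these bounds do not rule out faster methods.

A local method may take $1/\epsilon$ steps of constant length and pay $1/\epsilon^2$ evaluations for each. We avoid this product by testing distant points at low accuracy. The contributions are as follows:

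- We give an algorithm with exponent strictly below $3$ for every $d\le11$. It allows inexact lower-level solutions, and its output is approximately optimal in a ball of constant radius.
- We show that the optimal exponent is $2$ for $d\le4$.
- We show that the optimal exponent is $3$ for every $d\ge12$, so the range $d\le 11$ cannot be extended.

## 2 Related Works

### 2.1 Cubic Regularization and Variance Reduction

Cubic regularization is due to Nesterov and Polyak [2]. Its stochastic version has rate $\tilde O(\epsilon^{-3.5})$ [3], which [1] extends to stochastic relaxation with inexact training. Arjevani et al. [4] obtained the exponent $3$ with stochastic Hessian-vector products. Khorasani et al. [5] and Sun et al. [6] obtained it for policy optimization, whose one-step case is stochastic relaxation. Chen et al. [7] proved that it remains optimal for derivative oracles with sample reuse, in growing dimension.

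### 2.2 Local Search in Fixed Dimension

With exact oracles, low dimension is known to help [9; 10]. The closest works in technique are those of Zhou et al. [12] and Ou et al. [11]. For exact values and gradients, the former show that gradient descent is optimal for $d\ge7$, and the latter show that the critical dimension is six. In our problem, the price of a value depends on its accuracy, and an algorithm can collect many weak observations at little cost.

Several ingredients below have earlier sources. Random sampling followed by descent goes back to Aldous [8]. Sampling, descending and then exploring a component of low points appears in [11], together with multi-scale refinements. Our notion of excess corresponds to reachability in [10]. We also use racing [13], likelihood-ratio sample reuse [14] and Ekeland's penalization [15]. The hard instance shares its architecture, a descending channel through nested rooms, with [11; 12]. Cutting the path at a breakpoint appears in [11; 16]. The new parts are the accounting of volume against accuracy across scales, the scouting step that reaches $d=11$, and an information bound for noisy observations that reaches $d=12$.

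## 3 Methodology

### 3.1 Problem Formulation

For a hyper-parameter $z$, let $w^*(z)$ be the exact lower-level solution and $w'(z)$ the one returned by training. Write
$$H^*(z)=H(w^*(z),z;D_{\rm val}),\qquad H'(z)=H(w'(z),z;D_{\rm val}).$$
The objective of [1] and its inexact counterpart are
$$\mathcal J(\theta)=\mathbb E_{z\sim p_\theta}H^*(z),\qquad \mathcal J'(\theta)=\mathbb E_{z\sim p_\theta}H'(z),\qquad\theta\in\mathbb R^d .$$
The family $p_\theta$ is known. An *evaluation* reveals $H'(z)$ at one chosen $z$. We count only evaluations.

### 3.2 Proposed Method

**Reduction to a grid.** Let $Q_1$ bound $\|\nabla\log p_\theta\|$, and put $q=1/(Q_1\sqrt d)$. For $x\in\mathbb Z^d$, define
$$\theta_x=\theta^0+qx,\qquad \Theta_x=\theta_x+[-\tfrac q2,\tfrac q2]^d,\qquad \Theta_x^+=\theta_x+[-\tfrac{3q}2,\tfrac{3q}2]^d .$$
One batch $z^1,\dots,z^M\sim p_{\theta_x}$ estimates $\mathcal J'$ on all of $\Theta_x^+$ through
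$$\hat{\mathcal J}(\theta)=\frac1M\sum_{i=1}^M H'(z^i)\frac{p_\theta(z^i)}{p_{\theta_x}(z^i)}. \tag{1}$$
We take $n$ of order $1/\epsilon$ and search for an approximate local minimum $x$ of $f(x)=n\min_{\Theta_x}\mathcal J'$. We then draw a fresh batch at $\theta_x$ and output $\hat\theta$, where
$$\tilde\theta\in\arg\min_{\Theta_x}\hat{\mathcal J},\qquad \hat\theta\in\arg\min_{\theta\in\Theta_x^+}\Big\{\hat{\mathcal J}(\theta)+\tfrac\epsilon4\|\theta-\tilde\theta\|\Big\}. \tag{2}$$

**The grid problem.** The search is defined for any $f:\mathbb Z^d\to\mathbb R\cup\{+\infty\}$. We write $|\cdot|$ for the sup norm and call points at distance one *neighbors*. A *probe* of accuracy $h$ returns $f(y)$ with error at most $h$ and costs $h^{-2}$. The error may depend arbitrarily on the past. The *excess* of $y$ over $x$ is
$$e_x(y)=f(y)+|y-x|-f(x).$$
The triangle inequality gives
$$e_{x'}(y)\ge e_x(y)-e_x(x'). \tag{3}$$
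Every move from $x$ to $x'$ will satisfy $e_x(x')\le0$. Hence the excess of a fixed point over the current point never decreases.

**Definition 3.1.** An exponent $\beta\geq 0$ is *admissible* if there are a constant $C$ and a randomized routine with the following property. Given $f$, a point $x_0$ with $f(x_0)<\infty$ and a target $n\ge1$, the routine has expected cost at most $Cn^\beta$. It returns a point $x$ with $e_{x_0}(x)\le0$, and one of two labels, which is always true:

- *drop*: $f(x)\le f(x_0)-n$;
- *local*: $f(x)\le f(y)+C$ for every neighbor $y$ of $x$.

Greedy descent shows that $\beta=1$ is admissible. Algorithm 1 turns a routine with exponent $\beta$ into a new routine, and we apply this transformation finitely many times.

**Levels.** There are $K$ levels. Level $k$ has a radius $r_k$, an accuracy $h_k$ and a sampling rate $1/v_k$. The radii are powers of two, and
$$1\le r_1\le\dots\le r_K\le n,\qquad h_1\ge1,\qquad h_{k+1}\ge2h_k.$$
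A *level-$k$ box* is a dyadic cube of side $r_k$ in $\mathbb Z^d$. It is *near* $x$ if it contains a point within distance $r_k$ of $x$.

Each level is *plain* or *assisted*, and level 1 is plain. An assisted level $k$ has two associated levels $j(k),a(k)$ with $k<j(k)<a(k)\le K$, and a scouting rate $1/\mu_k$. Assisted levels are needed only for $d=11$.

**Operations.** The following operations act at the current point $x$.

- *Racing $y$ down to level $j$.* In rounds $i=K,K-1,\dots,j$, estimate $e_x(y)$ within $h_i/4$. Discard $y$ as soon as an estimate exceeds $3h_i/4$.
- $\mathrm{Jump}(h)$. Given points whose excesses are estimated within $h/4$, move to one with the smallest estimate, provided that this estimate is at most $-h/4$.
- $\mathrm{Push}(h)$. Run the given routine on $f/2$ from $x$ with target $2h$, and move to its output.

---

**Algorithm 1** Multi-scale search.

1. Set $x=x_0$. Repeat steps 2 and 3. Return *drop* as soon as the total distance moved reaches $n$.
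2. If some box near $x$ is unprocessed, take such a box $B$ of the highest level $j$ and process it:
   - (a) If $B$ is unmarked, select each of its points with probability $1/v_j$.
   - (b) For each assisted $k$ with $j(k)=j$, make each point of $B$ a scout with probability $1/\mu_k$. Race these scouts down to level $a(k)$. Mark each level-$k$ box containing a surviving scout.
   - (c) For each such $k$, select each point of the marked level-$k$ boxes in $B$ with probability $r_k/(r_jv_k)$.
   - (d) Race the selected points down to level $j$. Apply $\mathrm{Jump}(h_j)$ to the survivors, then $\mathrm{Push}(h_j)$. If Push reports *local*, return *local*.
3. Otherwise, explore:
   - (a) Grow a set $E\ni x$ by breadth-first search within distance $r_1$ of $x$. Admit a point if its excess, estimated within $h_1/4$, has estimate at most $3h_1/4$.
   - (b) Apply $\mathrm{Jump}(h_1)$ to $E$. Then apply $\mathrm{Push}(h_1)$ with $f$ replaced by $+\infty$ outside $E$.
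   - (c) If the resulting point is at distance less than $r_1$ from the start of this exploration, return *local*.

---

All coins are independent, and probabilities above one are read as one.

The idea is that, after a box is processed, few of its points have small excess. At finer levels, most sampled points are therefore discarded by cheap probes. This makes denser sampling affordable, which reduces the number of low points again. At level 1, the remaining low points can be listed.

### 3.3 Theoretical Analysis

**Definition 3.2.** A point $\theta$ is an *$\epsilon$-second-order stationary point* ($\epsilon$-SOSP) of $\mathcal J$ if $\|\nabla\mathcal J(\theta)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2\mathcal J(\theta))\ge-\sqrt{\rho\epsilon}$.

**Assumption 3.3.**

(i) $\mathcal J$ has a $\rho$-Lipschitz Hessian.

(ii) $\|\nabla\log p_\theta(z)\|\le Q_1$ and $\|\nabla^2\log p_\theta(z)\|\le Q_2$ for all $\theta,z$.

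(iii) $H^*$ and $H'$ take values in $[0,1]$.

(iv) $|H^*(z)-H'(z)|\le\epsilon/(64Q_1)$ for all $z$.

Conditions (i) and (ii) are assumed in [1], and (iv) is one of its two lower-level tolerances. Condition (iii) replaces its bounds on the gradient and Hessian estimators, and is stronger than those bounds. It holds, after a shift or a change of sign, for all three metrics used in [1]. It is also the bounded-reward condition of [6].

The main result is the following (proof in Appendix B).

**Theorem 3.4.** *Define $\beta_d$ by the table below, where $c>0$ is an absolute constant.*

| $d$ | $\le4$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | $\ge12$ |
|---|---|---|---|---|---|---|---|---|---|
| $2+\beta_d$ | 2 | 2.5 | 2.7 | 2.87 | 2.95 | 2.99 | 2.9995 | $3-c$ | 3 |

*Suppose that Assumption 3.3 holds. Let $\eta>0$, $0<\delta<1/2$ and $0<\epsilon\le\min(1,\rho q^2/4)$. With suitable parameters, the proposed method uses*
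$$O\big(\epsilon^{-2-\beta_d-\eta}\log^2(1/\delta)\big)$$
*evaluations, where the constant depends only on $d,Q_1,Q_2,\eta$. With probability at least $1-\delta$, its output is an $\epsilon$-SOSP of $\mathcal J$ and satisfies*
$$\mathcal J(\theta)\ge\mathcal J(\hat\theta)-\tfrac\epsilon3\|\theta-\hat\theta\|\qquad\text{whenever }\|\theta-\hat\theta\|\le q/2. \tag{4}$$

For the converse, consider the logistic location family
$$p_\theta(z)=\kappa(z-\theta),\qquad \kappa(z)=\prod_{i=1}^d\tfrac14\operatorname{sech}^2(z_i/2).$$
It satisfies (ii) with $Q_1=\sqrt d$ and $Q_2=1/2$. It also satisfies (i) for every $H^*$ with values in $[0,1]$, once $\rho$ exceeds a constant depending on $d$. Fix any such $\rho$.

**Theorem 3.5.** *Consider this family with exact lower-level solutions. Suppose that a randomized algorithm makes at most $T$ adaptively chosen evaluations and finds an $\epsilon$-SOSP with probability at least $2/3$ for every measurable $H^*:\mathbb R^d\to[0,1]$. Then, as $\epsilon\to0$:*

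*(i) $T=\Omega(\epsilon^{-2})$ for every $d\ge1$;*

*(ii) $T=\Omega(\epsilon^{-3+\eta})$ for every $d\ge12$ and every $\eta>0$.*

The proof is in Appendix C. Let $\alpha_d$ be the infimum of all $\alpha$ such that $O(\epsilon^{-\alpha})$ evaluations suffice under Assumption 3.3, with success probability $2/3$, for every fixed $Q_1,Q_2,\rho$. The two theorems give the following.

**Corollary 3.6.** *$\alpha_d<3$ if and only if $d\le11$. Moreover, $\alpha_d=2$ for $d\le4$, and $\alpha_d=3$ for $d\ge12$.*

**Comparison with existing works.** Theorem 3.4 improves the exponent $3.5$ of [1] in every fixed dimension, and the exponent $3$ of [5; 6] for $d\le11$. For $d\ge12$ the upper exponent was known, and the contribution is the matching lower bound. The hard instances also satisfy the assumptions of [1].

The constants in Theorem 3.4 grow at least exponentially with $d$. The gains for $d=9,10,11$ are small, and their role is to locate the threshold. We claim no improvement in the number of sequential rounds. The lower bound is a worst-case statement, and particular families $p_\theta$ may be easier.

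## 4 Conclusion

We have shown that stochastic relaxation with a bounded metric admits polynomially fewer than $\epsilon^{-3}$ training runs exactly when $d\le11$. Up to dimension four, finding a second-order stationary point has the same exponent as estimating a single value of the objective. The exact values of $\alpha_5,\dots,\alpha_{11}$ remain open, and the method has not been tested experimentally.

# A Proofs for the Reduction

**Lemma A.1.** *For $\zeta,\delta\in(0,1)$, a batch of size $O(\zeta^{-2}\log(2/(\zeta\delta)))$ in (1) gives $|\hat{\mathcal J}-\mathcal J'|\le\zeta$ and $\|\nabla\hat{\mathcal J}-\nabla\mathcal J'\|\le\zeta$ throughout $\Theta_x^+$, with probability at least $1-\delta$.*

*Proof.* On $\Theta_x^+$ we have $\|\theta-\theta_x\|\le3/(2Q_1)$. Thus the ratio $p_\theta/p_{\theta_x}$ is at most $e^{3/2}$. Its gradient has norm at most $e^{3/2}Q_1$, and its Hessian has norm at most $e^{3/2}(Q_1^2+Q_2)$. The summands of (1) and their gradients are therefore bounded, Lipschitz and unbiased. Apply Hoeffding's inequality to each coordinate on a net of mesh proportional to $\zeta$. The net has $O(\zeta^{-d})$ points, so a union bound completes the proof. ∎

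**Lemma A.2.** *If $\beta$ is admissible, the guarantees of Theorem 3.4 on $\hat\theta$ hold with $O(\epsilon^{-2-\beta}\log^2(1/(\epsilon\delta)))$ evaluations.*

*Proof.* Let $C$ be the constant in Definition 3.1, and set $n=\max\{16,\,8(C+2)/q\}/\epsilon$. Run the routine on $f(x)=n\min_{\Theta_x}\mathcal J'$ with target $n+1$. Since $0\le f\le n$, the label must be *local*.

Abort a run before its cost exceeds $2C(n+1)^\beta$, and allow $\lceil\log_2(3/\delta)\rceil$ runs. With valid probes, Markov's inequality shows that some run finishes with probability at least $1-\delta/3$.

A probe with $h\ge n$ can be answered by $0$. For the other probes, use Lemma A.1 with $\zeta=h/n$. Their number and their values of $1/h$ are polynomial in $n\log(1/\delta)$, because of the cost cap. Hence $O(n^2h^{-2}\log(n/\delta))$ evaluations per probe make all answers valid with probability at least $1-\delta/3$. Coupling with an oracle that corrects invalid answers justifies the preceding use of Markov's inequality. Summing over probes gives the stated count.

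Take the final batch with $\zeta=1/n$ and failure probability $\delta/3$. The label *local* gives $\min_{\Theta_x}\mathcal J'\le\min_{\Theta_x^+}\mathcal J'+C/n$. Therefore
$$\tfrac\epsilon4\|\hat\theta-\tilde\theta\|\le\hat{\mathcal J}(\tilde\theta)-\hat{\mathcal J}(\hat\theta)\le(C+2)/n,$$
so $\|\hat\theta-\tilde\theta\|\le q/2$. The ball of radius $q/2$ about $\hat\theta$ thus lies in $\Theta_x^+$. On this ball, (2) gives $\hat{\mathcal J}(\theta)\ge\hat{\mathcal J}(\hat\theta)-\frac\epsilon4\|\theta-\hat\theta\|$.

Next, $\nabla\mathcal J-\nabla\mathcal J'=\mathbb E[(H^*-H')\nabla\log p_\theta]$ has norm at most $\epsilon/64$. Hence $\|\nabla\hat{\mathcal J}-\nabla\mathcal J\|\le\epsilon/16+\epsilon/64\le\epsilon/12$ on the ball. This proves (4), and in particular $\|\nabla\mathcal J(\hat\theta)\|\le\epsilon/3$.

Finally, let $u$ be a unit vector and $t=\sqrt{\epsilon/\rho}\le q/2$. By (4) and Taylor's formula,
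$$-\tfrac23\epsilon t\le\mathcal J(\hat\theta+tu)+\mathcal J(\hat\theta-tu)-2\mathcal J(\hat\theta)\le t^2u^\top\nabla^2\mathcal J(\hat\theta)u+\tfrac13\rho t^3 .$$
Thus $u^\top\nabla^2\mathcal J(\hat\theta)u\ge-\sqrt{\rho\epsilon}$. ∎

# B Proofs for the Multi-scale Search

Appendix B.1 bounds the cost for general parameters, and Appendix B.2 chooses them. Throughout, $K$ is fixed and all radii, accuracies and rates are within constant factors of fixed powers of $n$. The notation $\tilde O$ hides powers of $\log n$.

## B.1 Preliminary Lemmas

**Lemma B.1.** *The exponent $1$ is admissible.*

*Proof.* Probe the current point and its neighbors with $h=1$. If some neighbor's answer is smaller by at least $3$, move there. This lowers $f$ by at least $1$. Otherwise return *local*, with $C=5$. Return *drop* after $\lceil n\rceil$ moves. ∎

We use this routine for bounded $n$, so below $n$ may be assumed large.

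**Lemma B.2.** *Algorithm 1 returns a point with $e_{x_0}(x)\le0$ and a true label. With $N_k=n/r_k$, it processes $O(N_k)$ boxes of level $k$ and explores $O(N_1)$ times. If it continues after processing a level-$j$ box, every point selected in that step has excess greater than $h_j$.*

*Proof.* A point discarded in a race has positive excess. A Jump moves only to a point of nonpositive excess. By (3), every point offered to $\mathrm{Jump}(h)$ has excess at least $-h/2$ afterwards, whether or not a move occurs.

A Push from $x$ to $x'$ gives $f(x')+2|x'-x|\le f(x)$. If it reports *drop*, then also $f(x')\le f(x)-4h$. Averaging the two inequalities gives $e_x(x')\le-2h$, so every excess rises by at least $2h$. This proves the last claim.

All moves have nonpositive excess. Hence $e_{x_0}(x)\le0$, and $f$ falls by at least the distance moved. This justifies the label *drop*. The label in step 2(d) is true with twice the constant of the given routine.

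Now consider an exploration from $x$ that ends at $x'$. After its Jump, all points of $E$ have excess at least $-h_1/2$, so its Push cannot report *drop*. Thus $x'$ satisfies the local condition with respect to its neighbors in $E$. If $|x'-x|<r_1$, every other neighbor $y$ was tested and rejected. Then $e_x(y)>0\ge e_x(x')$, which gives $f(x')\le f(y)+1$. So the label in step 3(c) is true.

Every exploration except the last moves at least $r_1$, which bounds their number. Finally, the positions before termination form a path of length less than $n$. It splits into $O(N_k)$ pieces of diameter at most $r_k$, each having $O(1)$ near boxes of level $k$. ∎

For a level-$k$ box $B$ whose processing ends without termination, let $V(B)$ be the set of its points with excess at most $h_k$ at that moment. Let $V_k$ be the union of these sets over level $k$, and put $U_k=N_kv_k$.

Every box of higher level that contains a near box is itself near. Since higher levels are processed first, (3) gives:

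$(*)$ *While a level-$j$ box is being processed, each of its points with excess at most $h_i$, for $i>j$, belongs to $V_i$.*

**Lemma B.3.** *For any constant $c_0$, there is $L=O(\log n)$ such that the following hold with probability at least $1-n^{-c_0}$.*

*(i) $|V(B)|\le Lv_k$ for every unmarked level-$k$ box for which $V(B)$ is defined.*

*(ii) $|V_k|=O(LU_k)$ for every $k$.*

*(iii) If $k$ is assisted, an unmarked level-$k$ box has at most $L\mu_k$ points of excess at most $h_{a(k)}/2$ when it is processed.*

*Proof.* Consider a selection at rate $\lambda$ from a candidate set $P$, made at level $j$. Condition on the past. For each $x'$ with $|x'-x_0|\le n$ and $f(x')<\infty$, consider the set
$$\{y\in P:e_{x'}(y)\le h_j\}.$$
If it has more than $L/\lambda$ points, the selection misses it with probability at most $e^{-L}$. There are polynomially many selections and choices of $x'$, so we may assume that no such set is missed.

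Take $x'$ to be the position after processing. By Lemma B.2, the corresponding set contains no selected point, so it has size at most $L/\lambda$. For step 2(a), this proves (i).

For step 2(c), use $h_k\le h_j$ and (3). The sets $V(B')$ of all marked level-$k$ boxes $B'$ inside one level-$j$ box then have total size at most $Lv_kr_j/r_k$. Summing over $O(N_j)$ boxes gives $O(LU_k)$. Together with (i), this proves (ii).

A scout with excess at most $h_{a(k)}/2$ survives its race. In a box left unmarked, the set of such points therefore contained no scout. The same union bound limits its size to $L\mu_k$, and the set can only shrink afterwards. ∎

Set $U_{K+1}=\infty$ and define
$$W_k(X)=\max_{k\le i\le K}h_i^{-2}\min(U_{i+1},X).$$

**Lemma B.4.** *If Push uses a routine with exponent $\beta$, the expected cost of Algorithm 1 is $\tilde O$ of the sum of the following terms:*

- *the exploration term $U_1h_1^{-2}$;*
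- *the Push term $N_kh_k^\beta$, for each $k$;*
- *the term $W_k(N_kr_k^d)/v_k$, for each plain $k$;*
- *for each assisted $k$, with $j=j(k)$ and $a=a(k)$, the four terms*
$$\frac{W_k(N_k\mu_k)}{v_k},\qquad \frac{N_kr_k^d}{h_{a-1}^2v_k},\qquad \frac{W_k(N_jr_j^d)}{\mu_k},\qquad \frac{r_k}{r_jv_k}W_k\Big(\frac{r_k^dU_a}{\mu_k}\Big). \tag{5}$$

*Proof.* The Push terms follow from Lemma B.2. All other counts and costs are at most polynomial in $n$. The failure event of Lemma B.3 is therefore negligible when $c_0$ is large.

During an exploration, all near level-1 boxes have been processed, and admitted points have excess at most $h_1$. Hence $|E|=O(Lv_1)$. This gives the exploration term.

Round $i$ of a race costs $O(h_i^{-2})$. If $i<K$, only points of excess at most $h_{i+1}$ reach it, and by $(*)$ these lie in $V_{i+1}$. For a fixed level and type of sampling, each grid point is a candidate at most once, and its coin is independent of the past. Consequently, sampling at rate $\lambda$ from an expected total of $\tilde O(X)$ candidates, in boxes of a fixed level at least $k$, has expected racing cost $\tilde O(\lambda W_k(X))$. This gives the plain term, and also the third term of (5), which pays for the scouts.

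A surviving scout lies in $V_a$. The expected number of marked level-$k$ boxes is thus $\tilde O(U_a/\mu_k)$. This gives the fourth term, which pays for step 2(c).

It remains to consider step 2(a) at an assisted level. For rounds $i\le a-2$, we have $h_{i+1}\le h_a/2$. By Lemma B.3(iii), only $\tilde O(N_k\mu_k)$ candidates can reach such a round, which gives the first term. For rounds $i\ge a-1$, counting all $O(N_kr_k^d)$ candidates gives the second term. ∎

## B.2 Proof of Theorem 3.4

By Lemma A.2, it suffices to show that every exponent above $\beta_d$ is admissible. Lemma B.1 covers $d\ge12$. Below, radii are rounded down to powers of two, and $\tau>0$ is a small constant.

For $d\le10$, write $b=\beta_d$. We show that any admissible $\beta>b$ gives a routine of expected cost
$$\tilde O\big(n^{b+2\tau}+n^{\tau b+(1-\tau)\beta}\big). \tag{6}$$
Starting from $\beta=1$, finitely many applications of (6) reach any exponent above $b+2\tau$. Since $\tau$ can be arbitrarily small, this suffices.

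**Case 1: $d\le5$.** Use one plain level with $r_1\asymp n$, $h_1=n^{1-\tau}$ and $v_1=n^{d/2}$. Lemma B.4 gives $\tilde O(n^{d/2-2+2\tau}+n^{(1-\tau)\beta})$, which implies (6).

**Case 2: $6\le d\le10$.** Let $A(s)=d-(d-1)b(1-s)$. Define
$$m_1=(d-2)b,\qquad c_1=2,\qquad m_{i+1}=m_1-\frac{2(d-1)b}{m_i},\qquad c_{i+1}=\frac{2c_i}{m_i},$$
stopping at the first index $I$ with $m_I<2$. Put
$$\lambda_i(s)=A(0)-c_i+m_is,\qquad u(s)=\max_{i\le I}\lambda_i(s).$$
The following table shows that $I$ exists and gives a value $s_1$ with $u(s_1)-2s_1\le b$.

| $d$ | $b$ | $m_1,\dots,m_I$ (rounded) | $s_1$ | upper bound on $u(s_1)-2s_1$ |
|---|---|---|---|---|
| 6 | 0.7 | 2.8, 0.3 | 0.23 | 0.685 |
| 7 | 0.87 | 4.35, 1.95 | 0 | 0.861 |
| 8 | 0.95 | 5.7, 3.367, 1.750 | 0 | 0.934 |
| 9 | 0.99 | 6.93, 4.644, 3.519, 2.429, 0.409 | 0 | 0.964 |
| 10 | 0.9995 | 7.996, 5.746, 4.865, 4.298, 3.810, 3.274, 2.501, 0.802 | 0 | 0.997 |

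We claim that, for $0\le s\le t$,
$$\max\big\{A(s)-2,\ \min(u(t),A(s))-2t\big\}\le u(s)+bs. \tag{7}$$
First, $A(s)-2=\lambda_1(s)+bs$. For $i<I$ we have $m_i\ge2$, so $\min(\lambda_i(t),A(s))-2t$ is maximized over real $t$ where $\lambda_i(t)=A(s)$. Its value there is $\lambda_{i+1}(s)+bs$. For $i=I$, we have $\lambda_I(t)-2t\le\lambda_I(s)-2s\le u(s)$. This proves (7).

Let $\tau=(1-s_1)/K$ and $s_k=s_1+(k-1)\tau$, so that $s_{K+1}=1$. Use plain levels with
$$h_k=n^{s_k},\qquad r_k\asymp n^{1-b+bs_k},\qquad U_k=n^{u(s_k)}.$$
Then $N_k\asymp n^{b(1-s_k)}$ and $N_kr_k^d\asymp n^{A(s_k)}$. Applying (7) with $t=s_{i+1}$ gives
$$W_k(N_kr_k^d)=O\big(n^{u(s_k)+bs_k+2\tau}\big).$$
Since $v_k=U_k/N_k$, each plain term is $O(n^{b+2\tau})$. The exploration term is at most $n^b$, by the table. Each Push term has exponent $b(1-s_k)+\beta s_k\le\tau b+(1-\tau)\beta$. This proves (6).

**Case 3: $d=11$.** Use $\beta=1$. Let
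$$m(s)=10+\frac{\ln s}{2400},$$
and define $s_1$ by $m(s_1)=1$. Define $s_k$ as in Case 2, with $\tau$ much smaller than $s_1$. Set
$$r_k\asymp n^{s_k},\qquad h_k=n^{s_k-\tau},\qquad U_k=n^{1+m(s_k)s_k}.$$
The Push terms are $O(n^{1-\tau})$, and the exploration term is $n^{1-s_1+2\tau}$.

Fix $k$, and write $s=s_k$ and $m=m(s)$, so that $v_k\asymp n^{(m+1)s}$. We claim that, for $s\le1/10$ and $0\le\chi\le20$,
$$W_k(n^{1+\chi s})\le n^{1+s[\chi(1-2/m)_++0.01]+4\tau}. \tag{8}$$
Consider the term of $W_k$ with $t=s_{i+1}$. If $t\ge10s$, which includes $i=K$, its exponent is at most $1+\chi s-2t+4\tau\le1+4\tau$. Otherwise $m(t)t\le mt+0.01s$, and (8) follows from
$$\min(mt,\chi s)-2t\le\chi s(1-2/m)_+.$$

*Plain levels.* Make $k$ plain if $m\notin[3.9,5.1]$. If $s>1/10$, then $m>9.9$, and the bound $W_k(X)\le X$ makes the plain term $O(n^{1-0.9s})$. If $s\le1/10$, apply (8) with $\chi=10$ and use
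$$10(1-2/m)_+-(m+1)\le-0.02 .$$
This is immediate for $m\le2$. For $m\ge2$, the left side equals $9-m-20/m$. That function is concave, has its maximum inside $[3.9,5.1]$, and is below $-0.02$ at both endpoints.

*Assisted levels.* If $m\in[3.9,5.1]$, make $k$ assisted with $\mu_k=n^{10.8s}$. Choose $s_{j(k)}$ nearest to $1.7s$, and $s_{a(k)}$ nearest to $\omega s$, where $\omega=(9.1-m)/2\in[2,2.6]$. Here $s<1/10$, so these levels exist and are correctly ordered. Also,
$$0.2+m(\omega s)\,\omega\le0.2+9.1^2/8+0.002<10.56.$$
Apply (8) with $\chi=9.8$, $17$ and $10.56$. Each term of (5) is at most $n^{1+s(g+0.01)+O(\tau)}$, where the respective values of $g$ are
$$\begin{aligned}
9.8(1-2/m)-(m+1)&\le8.8-2\sqrt{19.6}<-0.05,\\
10-2\omega-(m+1)&=-0.1,\\
17(1-2/m)-10.8&<-0.4,\\
10.56(1-2/m)-(m+1.7)&\le8.86-2\sqrt{21.12}<-0.3 .
\end{aligned}$$

The total cost is therefore $\tilde O(n^{1-\tau}+n^{1-0.01s_1+O(\tau)})$, with an absolute constant in $O(\tau)$. For small $\tau$, this gives an admissible exponent below $1$. ∎

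# C Proofs for the Lower Bounds

The notation in this appendix is independent of Appendix B, and all norms are Euclidean.

## C.1 Preliminary Lemmas

A *query* to $\Phi:\mathbb R^d\to[1/4,3/4]$ at $x$ returns a fresh Bernoulli variable with mean $\Phi(x)$. The *transcript* of a query strategy consists of its random seed, its queries and their answers.

**Lemma C.1.** *Fix a period. An algorithm as in Theorem 3.5 yields a strategy with at most $T$ queries that finds a $2\epsilon$-SOSP of $\Phi*\kappa$ with probability at least $0.6$, for every $\Phi$ having that period in each coordinate.*

*Proof.* Divide a period cell into small cubes. On each cube, let $H^*$ be an independent Bernoulli variable whose mean is the average of $\Phi$ there, and extend $H^*$ periodically. Evaluations can be simulated by querying one uniform point of a cube and storing the answer.

As the mesh tends to zero, each derivative of $(H^*-\Phi)*\kappa$ of order at most two has mean and variance tending to zero at each point, uniformly in $\Phi$. These derivatives are periodic and uniformly Lipschitz. By a finite net, they tend to zero uniformly in probability. For a fine enough mesh, every $\epsilon$-SOSP of $H^**\kappa$ is therefore a $2\epsilon$-SOSP of $\Phi*\kappa$, with probability at least $0.99$. ∎

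**Lemma C.2.** *For a strategy with boundedly many queries $x_i$, let $Z=\sum_i(\Phi(x_i)-\Phi_0(x_i))^2$. For every $z>0$, the total variation distance between its transcripts under $\Phi$ and $\Phi_0$ is at most $\Pr_{\Phi_0}(Z>z)+2\sqrt z$.*

*Proof.* Stop before the query that would make the sum exceed $z$. A query contributes at most $\frac{16}3(\Phi-\Phi_0)^2$ to the relative entropy. By the chain rule and Pinsker's inequality, the stopped runs can be coupled to agree with probability at least $1-2\sqrt z$. If they agree and the run under $\Phi_0$ was not cut short, the full runs agree. ∎

## C.2 The Hard Instance

Let $d=12$, and write $x=(t,y)\in\mathbb R\times\mathbb R^{11}$. Fix a depth $K$ and a large integer $\ell_0$. Define
$$m_k=2\lceil\ell_{k-1}^{11/9}\rceil,\qquad\ell_k=4m_k\ell_{k-1},\qquad w_k=\sqrt{\ell_k},\qquad n=\ell_K,\qquad\Lambda=\ln^2n .$$
Limits are taken as $\ell_0\to\infty$. Every $\ell_k$ is then at least a fixed positive power of $n$. Let $\phi_R$ fold each coordinate into $[-R,R]$ by repeated reflection.

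**Blocks.** A level-$k$ block with anchor $(a,c)$ has a *room*
$$\{(t,y):a\le t<a+\ell_k,\ \|y-c\|\le\min(t-a,w_k)\}$$
and a path $\gamma:[a,a+\ell_k]\to\mathbb R^{11}$. The path equals $c$ on the first half of this interval. Its *exit* is $\xi=\gamma(a+\ell_k)-c$.

For $k=0$, the exit is uniform in $[-w_0/16,w_0/16]^{11}$, and the second half of the path is linear.

For $k\ge1$, abbreviate $\ell=\ell_{k-1}$, $w=w_{k-1}$ and $m=m_k$. Let $S_1=0,S_2,\dots,S_{m+1}$ be a random walk with independent steps uniform in $[-\ell/16,\ell/16]^{11}$. Put $c_i=c+\phi_{w_k/16}(S_i)$. Divide the second half of the interval into $m$ *slabs* of length $2\ell$.

- The first half of slab $i$ carries an independent level-$(k-1)$ block, starting at $c_i$, with exit $\xi_i$.
- On the second half of slab $i$, the path runs linearly from $c_i+\xi_i$ to $c_{i+1}$.

Since $\sqrt{11}/16<1/4$, induction shows for large $\ell_0$ that $\gamma$ is $\frac12$-Lipschitz and that
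$$\|\gamma(t)-c\|\le\tfrac14\min(t-a,w_k). \tag{9}$$
In particular, the rooms of sub-blocks lie in the room of their parent.

Each coordinate of a sum of $s\geq 1$ steps has a unimodal density bounded by $O(1/(\ell\sqrt s))$. Folding sums this density over two arithmetic progressions of spacing $w_k/4$, which gives the bound $O(1/(\ell\sqrt s)+1/w_k)$. Since $(w_k/\ell)^{11}\asymp m$, the conditional density of $c_{j+s}$ given $S_1,\dots,S_j$ is
$$O(\pi_s\ell^{-11}),\qquad\text{where }\pi_s=(1+s)^{-11/2}+1/m\quad\text{and}\quad\sum_{s=0}^m\pi_s=O(1). \tag{10}$$
For $s\ge m/2$, this is at most $C_0w_k^{-11}$, with $C_0$ absolute. Enlarging $C_0$ if necessary, the exit of every level-$k$ block, including $k=0$, has density at most $C_0w_k^{-11}$.

**The landscape.** Take a level-$K$ block anchored at the origin, and extend $\gamma$ by constants outside $[0,n]$. Let $g(t,y)$ be the minimum of those of the following values that are defined at $(t,y)$:

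- the background value $g_0=\max(t,\|y\|-t)$, defined everywhere;
- the value $t-2a$, on each room with anchor $(a,c)$;
- the value $-t+\|y-\gamma(t)\|$, on the *tunnel* $\{t<n,\ \|y-\gamma(t)\|\le30\Lambda\}$.

We record three consequences of the construction.

**(G1)** On the tunnel, $g$ equals the tunnel value. Indeed, (9) gives $\|y-\gamma(t)\|\le2(t-a)$ in any room. For the background, use $\gamma(t)=0$ when $t\le n/2$, and $g_0\ge t$ otherwise.

**(G2)** Inside a level-$k$ room, $g$ depends only on that block, and $0\le(t-2a)-g\le2\ell_k$. At times in the block's interval, the values outside its room do not depend on the block's internal randomness. This is because the random part of its tunnel and all its sub-rooms lie inside its room.

**(G3)** We have $g=g_0$ if $t\ge n$ or $\|x\|\ge2n$. Here we use that the tunnel value equals $g_0$ for $t\le0$.

Set $\sigma=1/(200n)$ and
$$\Phi(x)=\frac12+\sigma g(\phi_{4n}(x))+\frac1{100}\sum_{i=1}^{12}\Big(1-\frac{\operatorname{dist}(x_i,\,4n+8n\mathbb Z)}{4\Lambda}\Big)_+ .$$
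We call the terms of the last sum *ridges*. The function $\Phi$ has period $16n$. It takes values in $[1/4,3/4]$, because $|g|\le18n$ on $[-4n,4n]^{12}$. Let $x^*=(n,\gamma(n))$.

**Lemma C.3.** *If $\|x-x^*\|\ge30\Lambda$, there is a vector $v$ with $\|v\|\le5$ such that $g(x'+sv)\le g(x')-s$ whenever $s\ge0$ and both points lie within distance $\Lambda$ of $x$.*

*Proof.* Write $x=(t,y)$, and let $\mathcal B$ be the ball of radius $\Lambda$ about $x$.

**Case 1: $t\ge n+\Lambda$ or $\|x\|\ge3n$.** Here $g=g_0$ on $\mathcal B$. The function $g_0$ is convex, positively homogeneous and $\sqrt2$-Lipschitz, and $g_0(x')\ge\|x'\|/3$. Any subgradient $p$ at $x'\in\mathcal B$ thus satisfies
$$\langle p,x\rangle\ge g_0(x')-\sqrt2\Lambda\ge\|x\|/4.$$
Take $v=-4x/\|x\|$. In the remaining cases, assume that Case 1 does not apply.

**Case 2: $\|y-\gamma(t)\|\le20\Lambda$.** The distance from $x^*$ forces $t<n-\Lambda$, so $\mathcal B$ lies in the tunnel. By (G1) and the Lipschitz bound on $\gamma$, the vector $v=(2,0)$ works.

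**Case 3: $\|y-\gamma(t)\|>20\Lambda$.** Let $u$ be the unit vector along $y-\gamma(t)$, and take $v=(-1,-4u)$. At every $(t',y')\in\mathcal B$, the angle between $u$ and $y'-\gamma(t')$ is at most $\arcsin(0.1)$. Along $v$, the distance $\|y'-\gamma(t')\|$ therefore decreases at rate at least $3$. A point of the tunnel stays in it, and its tunnel value decreases at rate at least $2$.

Suppose that $y'\ne c$ and $\|\gamma(t')-c\|\le\|y'-c\|/4$. The angle between $u$ and $y'-c$ is then at most $\arcsin(0.1)+\arcsin(0.25)$. So $\|y'-c\|$ decreases at rate at least $3$. We use this observation twice.

By (9), it applies on the lateral boundary of any room. The tip of the room lies on the path and hence outside $\mathcal B$. The radius of the room decreases at rate at most $1$. Thus a point of a room stays in it, and its room value decreases at rate $1$.

The observation also applies with $c=0$ wherever the branch $\|y'\|-t'$ of $g_0$ is active, since there $\|\gamma(t')\|\le\max(t',0)/2\le\|y'\|/4$. That branch decreases at rate at least $2$, and the branch $t'$ decreases at rate $1$.

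Every value in the minimum thus remains defined and decreases at rate at least $1$. ∎

**Lemma C.4.** *Let $J=\Phi*\kappa$. If $\|\phi_{4n}(\theta)-x^*\|\ge30\Lambda$, then $\|\nabla J(\theta)\|\ge\sigma/10$ or $\lambda_{\min}(\nabla^2J(\theta))\le-\Omega(1/\Lambda)$.*

*Proof.* By symmetry, assume that $\theta\in[-4n,4n]^{12}$. Outside radius $\Lambda/4$, the integrals of $\kappa$ and of the absolute values of its first two derivatives are $e^{-\Omega(\Lambda)}=o(\sigma)$.

Suppose that some coordinate $\theta_i$ has signed distance $s$ from $4n$ or $-4n$, with $|s|\le2\Lambda$. By (G3), $g\circ\phi_{4n}$ is $\sqrt2$-Lipschitz within distance $\Lambda$ of $\theta$. Its term contributes $O(\sigma)$ to the first two derivatives of $J$. Differentiating the smoothed ridge gives
$$\partial_iJ=-\frac{\tanh(s/2)}{400\Lambda}+O(\sigma),\qquad\partial_i^2J=-\frac{\operatorname{sech}^2(s/2)}{800\Lambda}+O(\sigma).$$
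The claim follows from $\tanh^2+\operatorname{sech}^2=1$.

Otherwise, take $v$ from Lemma C.3. The ridges vanish near $\theta$ unless $\|\theta\|\ge3n$. In that case $v$ points toward the origin and does not increase them. So $\Phi$ decreases along $v$ at rate at least $\sigma$ within distance $\Lambda$ of $\theta$.

Split $\kappa$ with a smooth cutoff equal to one up to radius $\Lambda/4$ and zero beyond radius $\Lambda/2$. The inner part contributes at most $-(1-o(1))\sigma$ to $\langle\nabla J(\theta),v\rangle$, and the outer part contributes $o(\sigma)$. Hence $\|\nabla J(\theta)\|\ge\sigma/10$. ∎

It remains to show that the exit is hard to learn. Put
$$T_k=\frac{\ell_k}{\sigma^2\ell_0^3\Lambda^{k+1}} .$$

**Lemma C.5.** *Consider a level-$k$ block with known anchor, and a strategy making at most $T_k$ queries, all in its room. The joint law of the transcript and the exit is within total variation $o(1)$ of a law under which the exit has conditional density at most $C_0w_k^{-11}$ given the transcript. The error is uniform over anchors and strategies.*

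*Proof.* For $k=0$, compare $\Phi$ with $\Phi_0=\frac12+\sigma(t-2a)$, which does not depend on the exit. By (G2), $Z\le4\sigma^2\ell_0^2T_0=4/\Lambda$. Lemma C.2 proves the claim.

Let $k\ge1$, with $\ell,w,m$ as in the construction.

*Step 1: choose a slab that receives few queries.* Let $N_i$ count the queries in slab $i$, and put
$$Y_j=\sum_{i\ge j}\pi_{i-j}N_i\ge N_j.$$
By (10), $\sum_jY_j=O(T_k)$. Some deterministic $j\le m/2$ therefore has
$$\mathbb EY_j=O(T_k/m)=O(T_{k-1}/\Lambda).$$
Stop the strategy before $Y_j$ would exceed $T_{k-1}$. This changes its transcript with probability $O(1/\Lambda)$, so it suffices to treat the stopped strategy.

*Step 2: erase the later part of the block.* Let $\Phi_0$ equal $\Phi$ before the midpoint of slab $j$, and equal $\frac12+\sigma(t-2a)$ from that time on. Run the strategy on $\Phi_0$. Condition on $S_1,\dots,S_j$ and on sub-blocks $1,\dots,j-1$.

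By (G2), the only unknown means lie in the room of sub-block $j$, which receives at most $T_{k-1}$ queries. All other answers can be simulated from the seed. By induction, at a cost of $o(1)$ in total variation, we may assume that $\xi_j$ has density at most $C_0w^{-11}$ given the transcript. The later walk steps and sub-blocks remain independent of the transcript and $\xi_j$.

*Step 3: the queries rarely meet the erased part.* Under this modified law, fix the transcript and a query $(t,y)$ in slab $i\ge j$. We claim that
$$\Pr\big(\Phi(t,y)\ne\Phi_0(t,y)\big)=O\big(\pi_{i-j}\Lambda^{11}\ell^{-11/2}\big). \tag{11}$$

In the first half of the slab, a difference requires $i>j$ and $\|y-c_i\|\le w$. By (10), this has probability $O(\pi_{i-j}(w/\ell)^{11})$.

In the second half, a difference requires the query to lie in the tunnel. This forces $\|y-c_i\|\le\ell$, which has probability $O(\pi_{i-j})$. Given $S_i$, the point $\gamma(t)$ is a fixed convex combination of $c_i+\xi_i$ and $c_{i+1}$. These two are conditionally independent, and both have density $O(w^{-11})$. One coefficient is at least $1/2$, so $\gamma(t)$ has conditional density $O(w^{-11})$. The query thus lies in the tunnel with conditional probability $O((\Lambda/w)^{11})$. Since $w=\sqrt\ell$, this proves (11).

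*Step 4: compare the two runs.* By (G2), $|\Phi-\Phi_0|\le2\sigma\ell_k$. Also $\ell_k=O(\ell^{20/9})$ and $Y_j\le T_{k-1}\le\ell/\sigma^2$. Summing (11) over the queries gives, for every transcript of the stopped strategy,
$$\mathbb E[Z\mid\text{transcript}]=O\big(\Lambda^{11}\ell^{40/9+1-11/2}\big)=O\big(\Lambda^{11}\ell^{-1/18}\big)=o(1).$$
Thus $Z\to0$ in probability under the modified law, and hence under the actual run on $\Phi_0$.

Apply Lemma C.2 to each realization of the block, and average. The joint laws of the block and the transcript under $\Phi$ and $\Phi_0$ differ by $o(1)$. Under $\Phi_0$, the transcript and $S_j$ are independent of the last $m+1-j\ge m/2$ walk steps. By (10), the exit $c_{m+1}-c$ then has conditional density at most $C_0w_k^{-11}$. ∎

## C.3 Proof of Theorem 3.5

*(i)* Choose a trigonometric polynomial $\varphi$ with $\varphi'\ge3$ on $\{\cos x_1\le1/2\}$. For example, let $\varphi'$ be four times the difference between $1$ and a Fejér kernel of high order, normalized to have mean one. The Fourier transform of $\kappa$ is positive, so $\varphi=\psi*\kappa$ for a trigonometric polynomial $\psi$. Set
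$$\Phi_\pm(x)=\tfrac12+\tfrac18\cos x_1\pm\epsilon\psi(x_1).$$
Where $\cos x_1\ge1/2$, both smoothed functions have a second derivative below a negative constant. Elsewhere, their first derivatives differ by at least $6\epsilon$. For small $\epsilon$, their sets of $2\epsilon$-SOSPs are therefore disjoint.

By Lemma C.1, some strategy with $T$ queries has transcripts at total variation distance at least $0.2$ under $\Phi_+$ and $\Phi_-$. Lemma C.2 bounds this distance by $O(\epsilon\sqrt T)$. Hence $T=\Omega(\epsilon^{-2})$.

*(ii)* Use the instance of Appendix C.2. If $d>12$, let it ignore the additional coordinates. Choose the largest $\ell_0$ with $n<1/(4000\epsilon)$. Then $n\asymp1/\epsilon$, $\sigma/10>2\epsilon$ and $\sqrt{\rho\epsilon}=o(1/\Lambda)$. By Lemma C.4, the first twelve coordinates of every $2\epsilon$-SOSP of $\Phi*\kappa$ fold to within $30\Lambda$ of $x^*$.

By (G2) and (G3), queries that fold to points outside the top room have known means. So Lemma C.5 applies with $k=K$. Any strategy with at most $T_K$ queries succeeds with probability at most
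$$o(1)+O\big((\Lambda/w_K)^{11}\big)=o(1).$$
Lemma C.1 therefore forces $T>T_K$. Since $\ell_0\le n^{(9/20)^K}$, we obtain
$$T\ge n^{3-3(9/20)^K}\big/\Lambda^{K+1}.$$
Taking $K$ with $3(9/20)^K<\eta$ completes the proof. ∎
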